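# An Elementary Proof of Safety and Fixed-time Convergence for a Quadratic Program Based Controller under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Garg, Arabi and Panagou on fixed-time control by a Quadratic Program (QP). The theorem assumes strict complementary slackness and a non-positive convergence slack. It asserts that trajectories starting in the interior of the safe set stay there and reach a compact goal set within a prescribed time. This conclusion is possible only if that interior contains the goal set and each of its components meets the goal set. We prove the theorem whenever this necessary condition holds, and show that the printed hypotheses do not imply the condition. The proof uses no sensitivity theorem, no uniqueness theorem for differential equations, and no form of Nagumo's theorem. It applies to every closed-loop solution on its interval of existence. For bounded input sets, Krasovskii solutions exist for all time, whereas classical solutions can end on arrival at the goal.

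## 1 Introduction

Many control tasks ask for arrival at a goal by a deadline, with limited inputs and without leaving a safe set. A common design encodes these requirements as linear inequalities in the input and solves a QP at each state [2]. The authors in [6] propose such a QP, in which slack variables multiply the Lyapunov and barrier functions. Their main result, [6, Theorem 2], states that the resulting feedback is safe and meets the deadline if the Lyapunov slack is non-positive. It is supported by a continuity result (Theorem 1) and extended to positive slack (Theorem 3).

The argument in [6] has four stages. Continuity of the feedback comes from Robinson's perturbation theorem, after a rank computation. Uniqueness of trajectories comes from theorems in the monograph of Agarwal and Lakshmikantham. Invariance is referred to [2], and the settling time to [7]. The later tutorial [8] describes the same route. The invariance stage has a gap, because nothing in it bounds the barrier slack near the boundary of the safe set.

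Multiplicative barrier slacks are also studied under the name *optimal decay* [14]. The authors in [12] prove invariance for such controllers through Nagumo's theorem, assuming Lipschitz data and a strict barrier inequality. Neither assumption is made in [6].

In this paper, we give a direct argument under the regularity assumed in [6]. The contributions are as follows:

- We observe that strict complementary slackness prevents the closed-loop derivative of the barrier function from vanishing in the safe interior outside the goal. A short argument with paths then makes this derivative negative near the boundary, and safety follows at once.
- With this, we prove the three theorems of [6] with the same domains and times. Where the domain is the whole interior of the safe set, we use condition (R) below, which is a consequence of the conclusion being proved.
- We show by examples that the printed theorem is false without (R), and that it cannot be read as asserting the existence of classical solutions for all time.

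Several ingredients come from earlier work. Solving the constraints for the slacks is the device of [6, Lemma 6]. The continuity proof is the standard argument behind Berge's maximum theorem [3]. The time estimates are those of [13, 7], and we use the substitution found in [7]. Lowering a path by a deformation is the idea of the mountain pass theorem [1], and related topological restrictions on Lyapunov and barrier functions appear in [4, 11]. We have not seen the deduction of safety from strict complementarity (Lemmas 3 and 4) elsewhere.

**Organization**: Section 2 states the problem, and Section 3 proves two scalar lemmas. Section 4 contains the main results, with assumptions and theorems numbered as in [6]. Section 5 gives the examples, and Section 6 concludes.

## 2 Problem Formulation

We write $|x|_S$ for the distance from $x$ to a set $S$, and $L_fh=\frac{\partial h}{\partial x}f$. Consider the system

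$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U:=\{v\in\mathbb R^m\mid A_uv\le b_u\},\tag{1}$$

where $x\in\mathbb R^n$, the maps $f,g$ are continuous, and $\mathcal U$ is non-empty. The safe set is $S_S=\{h_S\le0\}$ and the goal set is $S_G=\{h_G\le0\}$. Following [6], the interior of $S_S$ means $\{h_S<0\}$, and $\partial S_S$ means $\{h_S=0\}$. We put

$$X:=\{h_S<0\},\qquad \Omega:=X\setminus S_G=\{h_S<0<h_G\}.$$

**Assumption 1.** Both $h_S$ and $h_G$ are $\mathcal C^1$. The sets $S_S$ and $S_G$ intersect and have non-empty interiors, and $S_G$ is compact. Outside $S_G$, $h_G(x)\ge\alpha_G(|x|_{S_G})$ for some class-$\mathcal K_\infty$ function $\alpha_G$.

In particular, $X$ and $\Omega$ are open, and every sublevel set of $h_G$ is compact.

**Assumption 2.** At each point of $\partial S_S$, some $v\in\mathcal U$ satisfies $L_fh_S+L_gh_Sv\le0$.

Our proofs do not need Assumption 2. It is listed so that the examples can be checked against all the hypotheses of [6].

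**Definition 1 (FxT-DoA [6]).** A set $D\supset S_G$ is a fixed-time domain of attraction with time $T$ if the trajectories from each point of $D$ stay in $D$ on $[0,T]$ and reach $S_G$ by time $T$.

**Problem 1 ([6]).** Given $T_{ud}>0$, find a $\mathcal U$-valued feedback and a FxT-DoA $D\subseteq S_S$ such that trajectories starting in $D$ never leave $S_S$ and satisfy $x(T_{ud})\in S_G$.

The main theorem of [6] concludes that Problem 1 is solved with $D=X$. By Definition 1, this conclusion implies:

> **(R)** $S_G\subset X$, and every point of $X$ can be joined to $S_G$ by a path in $X$.

Assuming (R) therefore discards only those instances in which no controller can achieve the conclusion.

## 3 Preliminaries

### 3.1 Forward invariance

**Lemma 1.** *Let $\varphi:[0,\tau)\to\mathbb R$ be continuous with $\varphi(0)\le a$. Suppose that $\dot\varphi(t)$ exists and is negative whenever $\varphi(t)=a$. Then $\varphi\le a$ throughout.*

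**Proof.** If $\varphi(t)>a$, let $s<t$ be the last time with $\varphi(s)=a$. Then $\varphi>a$ on $(s,t]$, which contradicts $\dot\varphi(s)<0$. ∎

### 3.2 Fixed-time convergence

Fix $\mu>1$ and put $\alpha=\frac{\mu\pi}{2T_{ud}}$. For $r\in\mathbb R$, let $Q_r(y)=1-2ry+y^2$.

**Lemma 2.** *Let $V:[0,\tau)\to\mathbb R$ be continuous, and suppose that*

$$\dot V\le2\alpha rV-\alpha V^{1+1/\mu}-\alpha V^{1-1/\mu}\quad\text{whenever }V>0.\tag{2}$$

*Let $Y>0$ be such that $V(0)\le Y^\mu$ and $Q_r>0$ on $[0,Y]$. Then $V\le Y^\mu$ throughout, and*

$$V(t)\le0\quad\text{for }t\ge\frac\mu\alpha\int_0^Y\frac{dy}{Q_r(y)}.$$

**Proof.** In terms of $y=V^{1/\mu}$, inequality (2) reads $\dot y\le-\frac\alpha\mu Q_r(y)$. By Lemma 1, $V$ cannot cross any level in $(0,Y^\mu]$ upwards. Hence $V\le Y^\mu$, and if $V(t)>0$, then $V>0$ on all of $[0,t]$. In that case, separating variables gives

$$\frac\alpha\mu\,t\le\int_{y(t)}^{y(0)}\frac{dy}{Q_r(y)}<\int_0^Y\frac{dy}{Q_r(y)}.\qquad∎$$

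## 4 Main results

### 4.1 QP formulation

Let $z=(v,\delta_1,\delta_2)\in\mathbb R^{m+2}$ and $h_G^+=\max\{0,h_G\}$. The QP of [6] is

$$\min_z\ J(z):=\tfrac12z^THz+q_1\delta_1\tag{3a}$$

subject to

$$A_uv\le b_u,\tag{3b}$$

$$L_fh_G+L_gh_Gv\le\delta_1h_G-\alpha(h_G^+)^{1+1/\mu}-\alpha(h_G^+)^{1-1/\mu},\tag{3c}$$

$$L_fh_S+L_gh_Sv\le-\delta_2h_S.\tag{3d}$$

Here $q_1>0$, and $H$ is diagonal with positive entries, the last of which is $w_2$. The minimizer is denoted $z^\star=(v^\star,\delta_1^\star,\delta_2^\star)$, and the feedback is $u=v^\star(x)$.

For $x\in\Omega$, divide (3c) by $h_G>0$ and (3d) by $-h_S>0$. The constraints become

$$v\in\mathcal U,\qquad\delta_1\ge p_1(x,v),\qquad\delta_2\ge p_2(x,v),\tag{4}$$

where $p_1,p_2$ are continuous on $\Omega\times\mathbb R^m$ and affine in $v$.

### 4.2 Continuity of the solution of the QP

**Theorem 1.** *Under Assumption 1, the QP (3) has a unique solution at each $x\in\Omega$, and $z^\star$ is continuous on $\Omega$.*

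**Proof.** The set (4) is non-empty, closed and convex, and $J$ is strictly convex and coercive. So there is exactly one minimizer.

Let $x_j\to x$ in $\Omega$. Starting from $z^\star(x)$, add $p_i(x_j,v^\star(x))-p_i(x,v^\star(x))$ to the slack $\delta_i$, for $i=1,2$. This gives points that are feasible at $x_j$ and tend to $z^\star(x)$. Hence $\limsup_jJ(z^\star(x_j))\le J(z^\star(x))$, and the sequence $z^\star(x_j)$ is bounded. Each of its limit points is feasible at $x$ and costs at most $J(z^\star(x))$, so it equals $z^\star(x)$. ∎

**A note on comparison to earlier work**: Unlike [6, Theorem 1], this statement does not assume strict complementarity. That continuity can be had without it is known in parametric optimization; see [10].

On $\Omega$, define the continuous functions

$$\Phi:=f+gv^\star,\qquad\dot h_S:=L_\Phi h_S,\qquad\dot h_G:=L_\Phi h_G.$$

By a *trajectory* we mean any continuous curve $x:[0,\tau)\to\mathbb R^n$, with $0<\tau\le\infty$, that satisfies $\dot x(t)=\Phi(x(t))$ whenever $x(t)\in\Omega$. Since $\Phi$ is continuous on the open set $\Omega$, this includes all classical, Carathéodory, Filippov and Krasovskii solutions of the closed loop, whatever input is applied outside $\Omega$. Trajectories need not be unique.

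### 4.3 Safety and fixed-time convergence

**Assumption 3 (strict complementary slackness).** At each $x\in\Omega$, every constraint of (3) either holds strictly at $z^\star(x)$ or has a positive Lagrange multiplier.

We use this only for the constraint (3d).

**Lemma 3.** *Under Assumptions 1 and 3, $\dot h_S$ has no zero in $\Omega$.*

**Proof.** Let $\lambda\ge0$ be the multiplier of (3d). Stationarity in $\delta_2$ gives $w_2\delta_2^\star+\lambda h_S=0$, so (3d) reads $\dot h_S\le\lambda h_S^2/w_2$. If $\lambda>0$, equality holds and $\dot h_S>0$. If $\lambda=0$, the inequality is strict and $\dot h_S<0$. ∎

Suppose that $S_G\subset X$. As $\varepsilon\downarrow0$, the compact sets $\{h_G\le\varepsilon,\ h_S\ge-\varepsilon\}$ decrease to the empty set, so one of them is empty. Fix such an $\varepsilon>0$. Then the closed sets

$$N_S:=\{h_S\ge-\varepsilon\},\qquad N_G:=\{h_G\le\varepsilon\}$$

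are disjoint. In particular, $X\cap N_S\subset\Omega$.

**Lemma 4.** *Let Assumptions 1 and 3 and condition (R) hold, and let $\dot h_G<0$ on $\Omega$. Then $\dot h_S<0$ on $X\cap N_S$.*

**Proof.** By Lemma 3, the set $P=\{x\in\Omega\mid\dot h_S(x)>0\}$ is both open and closed in $\Omega$, and it suffices to show that $P$ misses $N_S$. Call a path in $P$ from $N_S$ to $N_G$ a *crossing*, and call the maximum of $h_G$ along it its *height*. Heights are positive.

Suppose that $x_0\in P\cap N_S$. Follow the path given by (R) from $x_0$ until it first meets $N_G$. This portion lies in $\Omega$, hence in $P$ by connectedness. It is thus a crossing, of height $M$ say. The set

$$K=P\cap\{h_S\le-\varepsilon,\ \varepsilon\le h_G\le M\}$$

is compact, because the second factor is a compact subset of $\Omega$.

Consider the Euler step $E(x)=x+\eta\Phi(x)$. For $h=h_S$ and $h=h_G$, we have $h(E(x))=h(x)+\eta\dot h(x)+o(\eta)$ uniformly on $K$. So we can fix $\eta>0$ and $\kappa>0$ such that

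$$E(x)\in P,\qquad h_S(E(x))\ge h_S(x),\qquad h_G(E(x))\le h_G(x)-\kappa\qquad(x\in K).$$

Now take any crossing of height at most $M$. End it at its first point in $N_G$, and start it at the last earlier point in $N_S$. What remains is a crossing inside $K$. Its image under the continuous map $E$ is again a crossing, lower by at least $\kappa$. Repeating this step produces a negative height, a contradiction. ∎

**Theorem 2.** *Let Assumptions 1 and 3 and condition (R) hold, and let $\delta_1^\star\le0$ on $\Omega$. Then every trajectory $x:[0,\tau)\to\mathbb R^n$ with $x(0)\in X$ stays in a compact subset of $X$, and $x(t)\in S_G$ for all $t\in[T_{ud},\tau)$.*

**Proof.** Constraint (3c) gives $\dot h_G<0$ on $\Omega$. Put $a=\max\{h_S(x(0)),-\varepsilon\}<0$. The level set $\{h_S=a\}$ lies in $X\cap N_S$, where $\dot h_S<0$ by Lemma 4. By Lemma 1, $h_S(x(t))\le a$ for all $t$.

Consequently $x(t)\in\Omega$ whenever $V(t):=h_G(x(t))$ is positive, and (3c) gives (2) with $r=0$. Apply Lemma 2 with any $Y>0$ such that $Y^\mu\ge V(0)$. The trajectory stays in the compact set $\{h_S\le a,\ h_G\le Y^\mu\}$. It lies in $S_G$ from time $\frac\mu\alpha\arctan Y<\frac{\mu\pi}{2\alpha}=T_{ud}$ onwards. ∎

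These are the requirements of Problem 1 with $D=X$. The same lemmas handle a positive slack.

**Theorem 3.** *Let Assumption 1 hold, let $\delta_1^\star\le\mathfrak d_1<\infty$ on $\Omega$, and put $r=\mathfrak d_1/(2\alpha)$.*

*1) If $|r|<1$, and Assumption 3 and (R) hold, then the conclusion of Theorem 2 holds with $T_{ud}$ replaced by*

$$T_1=\frac{\mu}{\alpha\sqrt{1-r^2}}\left(\frac\pi2+\arctan\frac r{\sqrt{1-r^2}}\right).$$

*2) If $r\ge1$, let $\beta=r-\sqrt{r^2-1}$ and $0<k<1$. Let $D=\{h_G\le c\}$ be contained in $X$, with $0<c\le(k\beta)^\mu$. Then every trajectory starting in $D$ stays in $D$, and lies in $S_G$ for all $t\in[T_2,\tau)$, where*

$$T_2=\frac{\mu k}{(1-k)\alpha}.$$

**Proof.** On $\Omega$, constraint (3c) gives $\dot h_G\le-\alpha h_G^{1-1/\mu}Q_r(h_G^{1/\mu})$.

1) Here $Q_r(y)=(y-r)^2+1-r^2>0$, so $\dot h_G<0$ on $\Omega$. The proof of Theorem 2 applies with this $r$, and $\frac\mu\alpha\int_0^\infty dy/Q_r=T_1$.

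2) Since $0<\beta\le1$ and $\beta+1/\beta=2r$,

$$Q_r(y)=(1-y/\beta)(1-\beta y)\ge(1-y/\beta)^2>0\quad\text{on }[0,k\beta].$$

Thus $\dot h_G<0$ on $\{h_G=c\}\subset\Omega$, and Lemma 1 keeps the trajectory in $D$. Lemma 2 with $Y=k\beta$ finishes the proof, because $\int_0^{k\beta}(1-y/\beta)^{-2}dy=\frac{\beta k}{1-k}\le\frac k{1-k}$. ∎

The case $r\le-1$ falls under Theorem 2. Sets $D$ as in part 2 exist exactly when $S_G\subset X$, and their union is the domain named in [6, Theorem 3]. Our constants agree with that theorem once $\mathfrak d_1$ under its square roots is read as $\mathfrak d_1^2$, as in [6, Lemma 3].

The existence of trajectories is a separate and standard matter.

**Lemma 5.** *In the setting of Theorem 2 or 3, let $D$ and $T$ be the corresponding domain and time.*

*i) From each point of $D\setminus S_G$ there is a classical solution on some $[0,T_0)$, with $T_0\le T$ and $|x(t)|_{S_G}\to0$ as $t\to T_0$.*

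*ii) Let $u:X\to\mathcal U$ equal $v^\star$ on $\Omega$ and be locally bounded. Then from each point of $D$ there is a Krasovskii solution on $[0,\infty)$.*

The proof is in Appendix A. Local boundedness is automatic when $\mathcal U$ is bounded, as it is for the box constraints used in [6, Appendix B].

**Remark 1.** Lemma 4 shows that Assumption 3 is restrictive: in the setting of Theorem 2, constraint (3d) is inactive on all of $X\cap N_S$. For bounded $\mathcal U$, one can instead assume the barrier condition [6, (5)], which gives $\min_{v\in\mathcal U}p_2(x,v)\le\rho$ on $\Omega$.

Indeed, until a trajectory leaves $X$, Lemma 2 bounds $h_G$ along it by some $M$. On $X\cap N_S\cap\{h_G\le M\}$, the QP has feasible points $(v,p_1(x,v),\rho)$ of bounded cost, so $\delta_2^\star\le C$ there for some constant $C$. Hence $\frac d{dt}\log|h_S|\ge-C$ whenever $|h_S|\le\varepsilon$, and $h_S$ cannot reach zero in finite time. Lemma 2 then gives the deadline as before.

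## 5 Case Studies

In both studies, $n=m=1$, $\mathcal U=[-2,2]$, $H=I$ and $q_1=1$. We take $T_{ud}=\mu\pi/2$, so that $\alpha=1$.

### 5.1 Condition (R) cannot be omitted

Let $f=-x^3$, $g=0$, $h_G=x^2-1$ and $\mu=2$. The unconstrained optimum $\delta_1=-1$ satisfies (3c) for $|x|\le1$. It does so strictly for $|x|>1$, where

$$2x^4>(x^2-1)+x^2\sqrt{x^2-1}.$$

Thus $v^\star=0$, $\delta_1^\star=-1$ and $\delta_2^\star=\max\{0,h_S'f\}/|h_S|$ on $X$. Assumption 3 holds provided $h_S'\ne0$ on $\Omega$. Consider two barrier functions, each with a cubic zero as in [9, Example 1].

- Let $h_S=(x-2)(3-x)^3$, so that $h_S'=(3-x)^2(9-4x)$ and $S_S=(-\infty,2]\cup[3,\infty)$. Here $S_G\subset X$, but every solution starting at $x>3$ crosses the unsafe interval $(2,3)$.
- Let $h_S=(\frac12-x)^3$, so that $S_S=[\frac12,\infty)$. Here $X$ is connected and meets $S_G$, but does not contain it. Every solution tends to $0$ and so leaves $S_S$.

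In both cases $h_S'\ne0$ on $\Omega$ and $h_S'f\le0$ on $\partial S_S$. Hence Assumptions 1–3 hold and $\delta_1^\star<0$ on $X$, yet safety fails. Each half of (R) is therefore needed.

Requiring a non-zero gradient on $\partial S_S$ would not replace (R). The same verification applies to $h_S=\frac12-x$ with $f=-x^3|2x-1|^{1/2}$, and this system has solutions that pass through $\frac12$.

### 5.2 Classical solutions can end at the goal

Let $f=g=x$, $h_S=x^2-2$, $h_G=(x^2-1)^3$ and $\mu=3$. Assumption 1 and (R) hold, and Assumption 2 holds with $v=-1$. Put $s=1+v$, so that $\dot x=xs$ and

$$2J=(s-1)^2+(\delta_1+1)^2+\delta_2^2-1.$$

On $\Omega$ we have $y:=x^2-1\in(0,1)$. There (3c) reads $\delta_1+1\ge as+b$, where $a=6+6/y$ and $b=1+y+1/y$ satisfy $1<b<a$. Minimizing $J$ under this constraint alone gives

$$s=\frac{1-ab}{1+a^2}\in(-1,0),\qquad\delta_1+1=\frac{a+b}{1+a^2}\in(0,1),\qquad\delta_2=0.$$

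This point satisfies (3b) and (3d) strictly, so it solves the QP. The multiplier of (3c) is $(\delta_1+1)/h_G>0$. Hence Assumption 3 holds, and $\delta_1^\star<0$ on $\Omega$.

At a point of $S_G$, the choice $(\delta_1,\delta_2)=(-1,2s)$ is feasible and has negative cost for small $s>0$. Every choice with $s\le0$ has non-negative cost, so the optimal $s$ is positive. Lowering $\delta_1$ preserves feasibility on $S_G$, so $\delta_1^\star\le-1$ there.

All hypotheses of [6, Theorem 2] thus hold. The closed-loop velocity is positive on $(0,1]$ and negative on $(1,\sqrt2)$. A Carathéodory solution starting at $1$ would have $|x-1|$ non-increasing, and so would be constant. This contradicts the positive velocity at $1$. Generalized solutions therefore cannot be avoided in Lemma 5(ii), and the existence claim of [6, Lemma 7] fails for classical solutions.

## 6 Conclusions

We proved the safety and fixed-time convergence theorem of [6] for every closed-loop trajectory, under its stated hypotheses and the necessary condition (R). Safety rests on the sign of $\dot h_S$ near the boundary, and the deadline on a single integral. Since strict complementarity keeps the barrier constraint inactive near the boundary, hypotheses like that of Remark 1 are better suited to problems where safety and convergence conflict. Goal sets that meet the boundary of the safe set are not covered here and would be worth studying.

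## Appendix A: Proof of Lemma 5

i) Since $\Phi$ is continuous, Peano's theorem gives a maximal solution in $\Omega$, defined on some $[0,T_0)$. By Theorem 2 or 3, $T_0\le T$ and the solution stays in a compact subset of $X$. A maximal solution with finite lifetime eventually leaves every compact subset of $\Omega$. Hence $|x(t)|_{S_G}\to0$.

ii) Krasovskii solutions are the absolutely continuous solutions of $\dot x\in\mathcal F(x)$, where

$$\mathcal F(x)=\bigcap_{\eta>0}\overline{\operatorname{co}}\,\{f(\xi)+g(\xi)u(\xi)\mid\xi\in X,\ \|\xi-x\|<\eta\}.$$

Since $f+gu$ is locally bounded, $\mathcal F$ is upper semicontinuous on $X$ with non-empty compact convex values. For such an inclusion on an open set, a solution starts at every point, and a maximal solution confined to a compact subset exists for all $t\ge0$ [5, §7]. On $\Omega$ we have $\mathcal F=\{\Phi\}$, so these solutions are trajectories. Theorem 2 or 3 confines those starting in $D$ to a compact subset of $X$. ∎
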